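# The Exact Energy Cost of Causal Channel Knowledge in Finite Horizon Throughput Maximization over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless powered device has to spend its harvested energy before a deadline, without knowing how the channel will fade. Online policies for this task are usually judged by simulation against an offline policy that sees every channel realization in advance. We determine how much extra energy replaces that foresight in the worst case. We first consider Gaussian multiple access channels with any number of devices, antennas and subcarriers, under independent fading with known statistics. We give an online policy that matches the expected offline throughput when its energy is multiplied by

$$\Lambda=\exp\int_0^\infty\frac{s\,ds}{(1+s)(e^s-1)}\approx2.324\quad(3.66\text{ dB}),$$

and we prove that no smaller factor suffices. We then consider identically distributed fading with an unknown distribution, and find the optimal factor for every horizon. Its supremum is $e^{\pi^2/6}$ (7.14 dB). For an unknown distribution we also find the exact factor under the monomial rate model. In all of these policies a device spends a prescribed fraction of its battery in each slot, and no dynamic program over battery levels is solved.

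## I. Introduction

### A. Motivation

Wireless power transfer (WPT) lets an access point (AP) charge a wireless powered device (WPD), which then sends its data in an information transmission (IT) period. When the channel fades during this period and channel state information (CSI) is causal, energy spent now may be missed in a better slot later.

Abad and Ercetin [1] studied this problem for one WPD with a monomial rate function and independent and identically distributed (iid) fading of known distribution. They derived the optimal offline and online policies, and observed numerically that the two perform almost equally. This raises the question of whether online policies are always close to the offline bound. The answer matters most where no closed form is available: for the Shannon rate, for several WPDs, and for unknown fading statistics.

In a wireless powered network the natural measure of the gap is energy, because the AP can raise its beacon power. We therefore ask how many decibels a causal policy needs in order to match the offline throughput. A guarantee on the ratio of throughputs does not answer this. At high signal-to-noise ratio (SNR), recovering a fixed fraction of the rate takes an unbounded number of decibels.

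### B. Contributions

- For independent fading with known statistics, the factor $\Lambda$ suffices for every horizon, SNR and network size (Theorem 1).
- This factor is optimal for Gaussian multiple access channels. For a single scalar link, the optimal factor lies between 3.37 dB and 3.67 dB (Theorem 2).
- For iid fading with unknown statistics and horizon $T$, the optimal factor is $\exp\sum_{t\le T}h(t/T)/t$, where $h$ is the binary entropy. It tends to $e^{\pi^2/6}$ (Theorem 3).
- For the model of [1], we find the exact factor with unknown statistics for every monomial order and horizon (Theorem 4). We also bound the gap to an offline policy that chooses the WPT duration with hindsight (Theorem 5).

### C. Related Work

Causal power allocation over a finite horizon has been treated by dynamic programming for one link [2], [3] and for multiple access channels [5], [6]. Monomial rates admit closed forms [1], [4]. For adversarial gains, the competitive ratios in [7] depend on the range of the gains. We know of no earlier bound on the energy penalty for the Shannon rate that is uniform in the horizon, SNR and fading law.

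Comparisons between online and offline expectations are called prophet inequalities [8]. Two recent papers are closest to this work. Oliveira, Singh and Singla [9] prove a tight value ratio of $1/2$ for divisible resources with concave, diminishing-returns valuations. They also round mean allocations one resource at a time, as we do. Their ratio does not imply a bound in decibels, and our bounds do not imply their ratio.

Dütting, Feldman and Molina [10] study power means for one resource. Their ex-post objective is, up to scaling, the $m$-th moment of the monomial throughput. With known distributions, they obtain a ratio of at least $e^{-\pi^2/6}$ by spending fractions of the remaining budget. The same number appears here as the exact answer to a different problem, with unknown distributions, general rates and many batteries.

Several tools are borrowed. Lemma 2 is a form of the necessary half of Border's condition [11]. Imitating offline marginals online is the idea behind online contention resolution [12]. Re-solving the offline problem on the observed prefix comes from [13], and the use of Ramsey's theorem against unknown iid laws comes from [14]. The recursions in our lower bounds are of the type solved in [15], and investment in successive records was studied in [16].

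### D. Outline

Sections II and III give the model and the problem. Section IV derives a constraint on offline policies. Sections V and VI treat known and unknown statistics, and Section VII treats the WPT period. Section VIII evaluates the constants and Section IX concludes. The longer proofs are in the appendices.

## II. System Model

We consider $n$ WPDs transmitting to an AP in slots $t=1,\dots,T$ of unit length. WPD $i$ holds energy $E_i(t)$ and spends $p_i(t)\in[0,E_i(t)]$, so that $E_i(t+1)=E_i(t)-p_i(t)$. The channel state $S(t)$ is revealed to a central scheduler at the start of slot $t$.

The slot delivers $r_t(\mathbf p)=r(S(t),\mathbf p)$ nats, which is measurable in the state and has finite mean. Logarithms are natural, and operations on vectors are componentwise. We assume that in every state the rate is *regular*, in the following sense.

- **(R1)** It is continuous, nondecreasing and concave on $\mathbb R_+^n$, and vanishes at $\mathbf 0$.
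- **(R2)** It is convex in decibels: for each $\mathbf p\ge\mathbf 0$, the map $\mathbf s\mapsto r(e^{\mathbf s}\mathbf p)$ is convex on $\mathbb R^n$.

Our main example is the sum capacity of the Gaussian multiple access channel with channel matrices $H_i$,

$$r(\mathbf p)=\max_{\Sigma_i\succeq0,\ \operatorname{tr}\Sigma_i\le1}\log\det\Big(I+\sum_ip_iH_i\Sigma_iH_i^*\Big).\tag{1}$$

Diagonal matrices $H_i$ describe parallel subcarriers.

**Lemma 1.** *The rate (1) is regular. So is the monomial rate $(gp/\lambda)^{1/m}$ of [1], for $m>1$.*

*Proof.* Taking $p_i\Sigma_i$ as the variables, (1) is a partial maximum of a concave function over a convex set, so it is concave. The rest of (R1) is immediate. For fixed $\Sigma_i$, the Cauchy–Binet formula shows that the determinant is a polynomial in $\mathbf p$ with nonnegative coefficients. Its logarithm at $e^{\mathbf s}\mathbf p$ is therefore convex in $\mathbf s$, and taking a maximum preserves convexity. The monomial case is clear. ∎

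Let $\mathbf Z$ be a positive random vector with integrable logarithm and arbitrarily dependent components. By (R2) and Jensen's inequality,

$$\mathbb E\,r(\mathbf Z\mathbf p)\ge r\big(e^{\mathbb E\log\mathbf Z}\,\mathbf p\big).\tag{2}$$

Thus it will be enough to control the geometric mean of each battery separately.

## III. Problem Formulation

For budgets $\mathbf B>\mathbf 0$, the offline throughput of the first $t$ slots is

$$W_t(\mathbf B)=\max\Big\{\sum_{s\le t}r_s\big(\boldsymbol\xi(s)\mathbf B\big):\ \boldsymbol\xi(s)\ge\mathbf 0,\ \sum_{s\le t}\boldsymbol\xi(s)\le\mathbf 1\Big\}.\tag{3}$$

Let $\mathrm{OFF}(\mathbf B)=\mathbb EW_T(\mathbf B)$. Let $\mathrm{ON}(\mathbf B)$ be the supremum of $\mathbb E\sum_tr_t(\mathbf p(t))$ over causal policies with $\mathbf E(1)=\mathbf B$. We seek the least $K$ for which

$$\mathrm{ON}(K\mathbf B)\ge\mathrm{OFF}(\mathbf B)$$

always holds.

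We ask the same question for *statistics-free* policies. Such a policy may use $T$, $\mathbf B$, the function $r$, the observed states and its own randomness, but not the law of the states.

## IV. Optimal Offline Policy

Among the maximizers of (3), we always select the one of least Euclidean norm. It is unique and measurable, and permuting the states permutes it in the same way. We call $\xi_i(s)$ the *share* of slot $s$ in the budget of WPD $i$. For the full horizon, define the expected shares

$$y_i(t)=\mathbb E[\xi_i(t)\mid S(t)]\in[0,1].\tag{4}$$

Independence restricts how often these can be large.

**Lemma 2.** *Let the states be independent. Fix $i$, and let $q_t$ be the nondecreasing quantile function of $y_i(t)$. If $\Gamma$ is convex and nondecreasing on $[0,1)$ and $\Gamma(0)=0$, then*

$$\sum_{t=1}^T\int_0^1\Gamma\big(vq_t(v)\big)\frac{dv}v\le\int_0^1\Gamma(u)\frac{du}u.$$

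*Proof.* Such a $\Gamma$ is a nonnegative mixture of the functions $(u-a)^+$ with $0\le a<1$. It suffices to treat $a>0$, since $a=0$ follows by monotone convergence.

Let $v_t=\inf\{v:vq_t(v)>a\}\ge a$, with $v_t=1$ if the set is empty, and put $\Pi=\prod_tv_t$. The left side equals

$$\sum_t\int_{v_t}^1q_t(v)\,dv+a\log\Pi.$$

Let $C_t$ be an event of probability $1-v_t$ on which $y_i(t)$ takes its largest values. It can be defined from $S(t)$ and an independent tie-breaking variable. These events are independent, and

$$\sum_t\int_{v_t}^1q_t(v)\,dv=\mathbb E\sum_t\xi_i(t)\mathbb 1_{C_t}\le\mathbb P\Big(\bigcup_tC_t\Big)=1-\Pi.$$

Finally, $1-\Pi+a\log\Pi\le1-a+a\log a=\int_0^1(u-a)^+du/u$. ∎

## V. Online Policy with Known Statistics

### A. Dynamic Energy Allocation

For each WPD, define deterministic reference levels by

$$x_i(1)=\Lambda,\qquad\log x_i(t+1)=\mathbb E\log\big(x_i(t)-y_i(t)\big).\tag{5}$$

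The main step is to show that these levels never fall below one.

**Lemma 3.** *If the states are independent, then (5) is well defined and $x_i(t)\ge1$ for all $t\le T+1$.*

*Proof.* See Appendix A. ∎

> **Algorithm 1: Known statistics**
> 1. Compute the functions $y_i(t)$ in (4) and the numbers $x_i(t)$ in (5).
> 2. Start with $\mathbf E(1)=\Lambda\mathbf B$.
> 3. In slot $t$, observe $S(t)$ and set $p_i(t)=\dfrac{y_i(t)}{x_i(t)}E_i(t)$ for every $i$.

**Theorem 1.** *Let the rates be regular and the states independent, not necessarily identically distributed. Algorithm 1 is feasible, and in every slot*

$$\mathbb E\big[r_t(\mathbf p(t))\mid S(t)\big]\ge\mathbb E\big[r_t(\boldsymbol\xi(t)\mathbf B)\mid S(t)\big].$$

*In particular, $\mathrm{ON}(\Lambda\mathbf B)\ge\mathrm{OFF}(\mathbf B)$ for all $n$, $T$ and $\mathbf B$.*

*Proof.* By Lemma 3, $y_i(t)/x_i(t)<1$ almost surely, so the policy is feasible. The variable

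$$\log\frac{E_i(t)}{B_i}=\log\Lambda+\sum_{s<t}\log\Big(1-\frac{y_i(s)}{x_i(s)}\Big)$$

has mean $\log x_i(t)$ by (5). Put $Z_i=E_i(t)/(x_i(t)B_i)$. Then $\mathbf p(t)=\mathbf Z\,\mathbf y(t)\mathbf B$, where $\mathbf Z$ is independent of $S(t)$ and $\mathbb E\log\mathbf Z=\mathbf 0$. Using (2) and then concavity,

$$\mathbb E[r_t(\mathbf p(t))\mid S(t)]\ge r_t(\mathbf y(t)\mathbf B)\ge\mathbb E[r_t(\boldsymbol\xi(t)\mathbf B)\mid S(t)].\qquad∎$$

### B. Optimality of the Energy Factor

The proof uses two Jensen inequalities, one for the past and one for the future. Both become tight in a network whose WPDs are the leaves of a tree. Early slots serve large subtrees and later slots serve small ones. The WPDs served together then share the same past, while their futures average out.

**Theorem 2.**

*(a) For every $K<\Lambda$, there is a multicarrier Gaussian multiple access channel with single-antenna WPDs and independent, finite-valued states for which $\mathrm{ON}(K\mathbf 1)<\mathrm{OFF}(\mathbf 1)$.*

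*(b) Let $\Lambda_0\approx2.177$ be the root in $(2,\infty)$ of $\int_{\Lambda_0-2}^{\Lambda_0}\log x\,dx=0$. For every $K<\Lambda_0$, there is such an example with one WPD and rate $\log(1+g(t)p)$.*

*Proof.* See Appendix B. ∎

## VI. Online Policy with Unknown Statistics

### A. Regular Rates

Without the statistics, the expected shares (4) cannot be computed. We replace them by the share of the current slot among the slots seen so far. Let $h(u)=-u\log u-(1-u)\log(1-u)$, and define

$$K_T=\exp\sum_{t=1}^T\frac{h(t/T)}t,\qquad\kappa(t)=K_T\,\frac tT\prod_{s<t}\Big(1-\frac sT\Big)^{1/s}.\tag{6}$$

> **Algorithm 2: Unknown statistics**
> 1. Start with $\mathbf E(1)=K_T\mathbf B$.
> 2. In slot $t$, solve (3) for $S(1),\dots,S(t)$ with budgets $\kappa(t)\mathbf B$. Let $\hat{\mathbf y}(t)$ be the share of slot $t$.
> 3. Set $p_i(t)=\dfrac tT\,\hat y_i(t)E_i(t)$ for every $i$.

**Theorem 3.**

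*(a) If the rates are regular and the states are iid, or merely exchangeable, then Algorithm 2 has expected throughput at least $\mathrm{OFF}(\mathbf B)$.*

*(b) For every $T$ and $K<K_T$, there is a multicarrier Gaussian channel with one WPD and finitely many states on which every statistics-free policy with energy $K$ falls short of $\mathrm{OFF}(1)$ for some iid law.*

*(c) For all $T$, $K_T<e^{\pi^2/6}$. Moreover, $K_T\to e^{\pi^2/6}$ as $T\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Monomial Rates

Consider one WPD with rate $(g(t)p/\lambda)^{1/m}$, and put $\mu=m/(m-1)$. Define $Q(T)=0$ and

$$Q(t-1)=\Big(1-\frac1t\Big)Q(t)+\frac1t\Big[\Big(\frac tT\Big)^\mu+Q(t)^\mu\Big]^{1/\mu},\qquad\alpha(t)=\frac{(t/T)^\mu}{(t/T)^\mu+Q(t)^\mu}.\tag{7}$$

**Theorem 4.** *For iid fading, the least energy factor with which a statistics-free policy matches the offline throughput for every fading law is $K_{m,T}=Q(0)^{-m}$. It is attained by*

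$$p(t)=\alpha(t)\,\frac{g(t)^{1/(m-1)}}{\sum_{s\le t}g(s)^{1/(m-1)}}\,E(t),$$

*where $0/0=0$. Moreover,*

$$\sup_TK_{m,T}=\lim_{T\to\infty}K_{m,T}=K_{m,\infty}:=\exp\sum_{k=1}^\infty\frac{m-1}{k(mk-1)}.$$

*Proof.* See Appendix D. ∎

As $m\downarrow1$, this constant tends to $e$, the constant of the secretary problem. It equals $4$ at $m=2$ and tends to $e^{\pi^2/6}$ as $m\to\infty$.

## VII. Duration of the WPT Period

Now let a frame have $L\ge2$ slots with independent states. As in [1], WPD $i$ harvests $\eta Pg_i(t)$ in each slot $t<T_0$, where $P$ is the beacon power and $g_i(t)$ is its gain.

Suppose that the event $\{T_0=t\}$ is determined by the states before slot $t$. Conditionally on the WPT period, Theorem 1 applies to the remaining slots. Hence an online network with beacon power $\Lambda P$ matches an offline allocation with beacon power $P$ and the same $T_0$. For iid states and a statistics-free allocation, $e^{\pi^2/6}P$ suffices.

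The offline bound of [1] also chooses $T_0$ with hindsight. In that model this is worth at most a factor of two.

**Theorem 5.** *Consider one WPD with a monomial rate and iid gains, at a fixed beacon power. Harvesting for $\lfloor L/2\rfloor$ slots and then transmitting causally achieves at least $\frac12\Lambda^{-1/m}$ times the expected offline throughput with the best $T_0$. Without statistics, the fraction $\frac12K_{m,\infty}^{-1/m}$ is achievable.*

*Proof.* See Appendix E. ∎

## VIII. Numerical Results

The table evaluates the formulas above. Each entry is a worst case over fading laws, so a particular law may need much less.

| Statistics | Rate | Horizon | Optimal factor | dB |
|---|---|---|---|---|
| Known | Gaussian network | all | 2.324 | 3.66 |
| Known | Scalar Gaussian link | all | 2.17 to 2.33 | 3.37 to 3.67 |
| Unknown | Gaussian network | $T=3$ | 2.598 | 4.15 |
| Unknown | Gaussian network | $T=10$ | 3.99 | 6.01 |
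| Unknown | Gaussian network | all | 5.181 | 7.14 |
| Unknown | Monomial, $m=2$ | all | 4 | 6.02 |
| Unknown | Monomial, $m=3$ | all | 4.40 | 6.44 |

## IX. Conclusions

For Gaussian multiple access channels with independent fading, knowledge of the future is worth exactly a factor $\Lambda$ in energy in the worst case. For iid fading, knowledge of the future and of the statistics together is worth exactly $e^{\pi^2/6}$. The channels that attain these values use many subcarriers.

We have not determined the exact factors for a scalar Gaussian link, or for iid fading with known statistics. The constants in Theorem 5 are not claimed to be sharp. Random energy arrivals during the IT period are not covered.

## Appendix A: Proof of Lemma 3

We drop the index $i$.

**Step 1: a test function.** For $\tau\ge0$, let

$$c(\tau)=\exp\int_\tau^\infty\frac{s\,ds}{(1+s)(e^s-1)},\qquad u(\tau)=(1-e^{-\tau})c(\tau).$$

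Differentiation gives

$$\frac{d\log u}{d\tau}=\frac1{(1+\tau)(e^\tau-1)},\qquad d\log c=-\tau\,d\log u.\tag{8}$$

So $c$ decreases from $\Lambda$ to $1$, and $u$ increases from $0$ to $1$. Define $\chi(c(\tau))=1/(1+\tau)$, with $\chi=0$ on $(0,1]$, and let

$$\Gamma(y)=\sup_{1<X\le\Lambda}\chi(X)\log\frac1{1-y/X},\qquad0\le y<1.\tag{9}$$

This function is convex and nondecreasing, and $\Gamma(0)=0$.

To evaluate it, fix $y>0$ and put $\sigma(\tau)=-\log(1-y/c(\tau))$. Then

$$\frac d{d\tau}\log\frac\sigma{1+\tau}=\frac1{1+\tau}\left[\frac{(e^\sigma-1)/\sigma}{(e^\tau-1)/\tau}-1\right].$$

This has the sign of $\sigma-\tau$, which is the sign of $y-u(\tau)$. The supremum in (9) is therefore attained where $u(\tau)=y$, and $\Gamma(u(\tau))=\tau/(1+\tau)$. By (8),

$$I:=\int_0^1\Gamma(u)\frac{du}u=\int_1^\Lambda\chi(X)\frac{dX}X\in(0,\infty).\tag{10}$$

**Step 2: slightly reduced shares.** Fix $\theta\in(0,1)$, and let $x_\theta$ follow (5) with $\theta y(t)$ in place of $y(t)$. We claim that $x_\theta(t)>1$ for all $t\le T+1$.

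Suppose instead that $k+1$ is the first index with $x_\theta(k+1)\le1$. For $t\le k$, put

$$f_t(v)=\frac{\theta q_t(v)}{x_\theta(t)}\le\theta,\qquad X_t(v)=x_\theta(t)\exp\int_v^1\log\big(1-f_t(w)\big)\,dw.$$

The function $X_t$ is nondecreasing and absolutely continuous, with $X_t(0)=x_\theta(t+1)$ and $X_t(1)=x_\theta(t)$. Together these paths cover $[1,\Lambda]$. Changing variables in (10) gives

$$I=\sum_{t\le k}\int_0^1\chi(X_t(v))\log\frac1{1-f_t(v)}\,dv.\tag{11}$$

Fix $t$ and $v\in(0,1)$ with $X=X_t(v)>1$, and write $f=f_t(v)$. Since $f_t$ is nondecreasing, $X\le x_\theta(t)(1-f)^{1-v}$. Hence

$$1>\frac{\theta vq_t(v)}X\ge vf(1-f)^{v-1}\ge1-(1-f)^v.$$

The last inequality is the mean value theorem for $z^v$ on $[1-f,1]$. Rearranging and taking logarithms,

$$\log\frac1{1-f}\le\frac1v\log\frac1{1-\theta vq_t(v)/X}.$$

By (9) and the convexity of $\Gamma$, the integrand in (11) is at most

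$$\frac{\Gamma(\theta vq_t(v))}v\le\theta\,\frac{\Gamma(vq_t(v))}v.$$

The same bound holds where $X\le1$, because there $\chi=0$. Lemma 2 now gives $I\le\theta I$, a contradiction.

**Step 3: the limit.** By induction on $t$, $x_\theta(t)$ is nonincreasing in $\theta$. As $\theta\uparrow1$, it converges to a limit that is at least $1$. By monotone convergence, these limits satisfy (5). ∎

## Appendix B: Proof of Theorem 2

The following bound is also used in Appendix C.

**Lemma 4.** *Let $z(t)\le w(t)$, $t=1,\dots,T$, be positive random variables, bounded and bounded away from zero, with $w(1)=K'$. Suppose that*

$$\mathbb E\log w(t+1)\le\mathbb E\log\big(w(t)-z(t)\big)\qquad\text{for }t<T.$$

*Let $A_t$ be Bernoulli$(1/t)$ and independent of $w(t)$. Given weights $d_t>0$, put $D_t=\sum_{s=t}^Td_s/s$ and $\beta_t=d_t/(d_t+D_{t+1})$. Then*

$$\sum_td_t\,\mathbb E[A_t\log z(t)]\le\sum_t\frac{d_t}t\Big[\log(K'\beta_t)+\sum_{s<t}\frac{\log(1-\beta_s)}s\Big].$$

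*Proof.* Maximizing over $z$ separately for $A_t=0$ and $A_t=1$ gives

$$d_tA_t\log z+D_{t+1}\log(w-z)\le(d_tA_t+D_{t+1})\log w+A_t\big[d_t\log\beta_t+D_{t+1}\log(1-\beta_t)\big].$$

For $t=T$, the terms containing $D_{T+1}=0$ are omitted. Substitute $z(t)$ and $w(t)$, and take expectations. The first term on the right has mean $D_t\,\mathbb E\log w(t)$. Summing over $t$ and telescoping bounds the left side of the lemma by

$$D_1\log K'+\sum_t\frac1t\big[d_t\log\beta_t+D_{t+1}\log(1-\beta_t)\big].$$

Exchanging the order of summation gives the claim. ∎

### Part (a)

**The channel.** Fix positive integers $N,d_1,\dots,d_T$ and a number $G>0$. The WPDs are the $N^T$ leaves of an $N$-ary tree of depth $T$. In slot $t$, each node $v$ of depth $t$ is *active* with probability $1/t$, independently of all other nodes.

Node $v$ has its own $d_tN^{T-t}$ subcarriers. If it is active, the leaves under it have power gain $Gd_t$ on these subcarriers in slot $t$. All other gains are zero. Equal power on the subcarriers is optimal, so

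$$r_t(\mathbf p)=\sum_{v\text{ active at depth }t}d_tN^{T-t}\log(1+G\bar p_v),$$

where $\bar p_v$ is the average power of the leaves under $v$.

**Offline throughput.** Let each WPD spend its unit of energy in the slot of the deepest active node on its path. For an active node of depth $t<T$, $\bar p_v$ is then an average of $N$ iid variables in $[0,1]$, one for each child. Their mean is $\prod_{s>t}(1-1/s)=t/T$. At depth $T$ we have $\bar p_v=1$. The law of large numbers gives

$$\liminf_{N\to\infty}N^{-T}\,\mathrm{OFF}(\mathbf 1)\ge\sum_t\frac{d_t}t\log\frac{Gt}T.\tag{12}$$

**Online throughput.** Take any causal policy with budgets $K\mathbf 1$. Choose a leaf uniformly at random, independently of the channel and the policy. Let $v_t$ be the node of depth $t$ on its path, and let $A_t$ indicate that $v_t$ is active. Define

$$z(t)=\bar p_{v_t}(t)+\frac1G,\qquad w(t)=\bar E_{v_t}(t)+\frac{T-t+1}G,$$

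where $\bar E_v$ is the average battery level under $v$.

The variable $A_t$ is independent of $w(t)$. Given $v_t$ and the run of the policy, the mean of $w(t+1)$ is $w(t)-z(t)$. By Jensen's inequality, Lemma 4 applies with $K'=K+T/G$. It bounds the expected throughput per WPD, which is $\sum_td_t\,\mathbb E[A_t\log(Gz(t))]$.

**Comparison.** Suppose that $\mathrm{ON}(K\mathbf 1)\ge\mathrm{OFF}(\mathbf 1)$ for all these channels. Combine Lemma 4 with (12), and let $G\to\infty$. We obtain

$$0\le\sum_t\frac{d_t}t\Big[\log K-\log\frac t{T\beta_t}+\sum_{s<t}\frac{\log(1-\beta_s)}s\Big].\tag{13}$$

By homogeneity and continuity, (13) holds for all positive real weights. Choosing them backward from $d_T$, we can realize any $\beta_1,\dots,\beta_{T-1}\in(0,1)$, with $\beta_T=1$.

Regard $\tau$ and $c$ from Appendix A as functions of $u$, with $c=1$ at $u=1$. Take $\beta_t=u/c=1-e^{-\tau}$ at $u=t/T$. The function

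$$\omega(u)=\frac\tau u=\frac\tau{1-e^{-\tau}}\cdot\frac1c$$

is increasing. By (8), $\log c=\log\Lambda-\int_0^u\omega$, so $\omega$ is integrable on $(0,1)$. Each bracket in (13) equals

$$\log\frac K\Lambda+\int_0^{t/T}\omega-\frac1T\sum_{s<t}\omega\Big(\frac sT\Big)\le\log\frac K\Lambda+\int_{1-1/T}^1\omega.$$

If $K<\Lambda$, this is negative for large $T$, which contradicts (13).

### Part (b)

We may assume that $2<K<\Lambda_0$. Put $K'=K+1/G$ and $\ell_j=K'-(2j-1)/N$ for $j=1,\dots,N$. Since $\int_{K-2}^K\log x\,dx<0$, we can fix $N$ and $G$ so that $\sum_j\log\ell_j<0$.

Let $A_1,\dots,A_N$ be independent, with $A_t$ Bernoulli$(1/t)$. The last index $J$ with $A_J=1$ is uniform on $\{1,\dots,N\}$. Define

$$\nu_t=\mathbb E[1/\ell_J\mid A_t=1]=\frac1N\Big(\frac t{\ell_t}+\sum_{j>t}\frac1{\ell_j}\Big).$$

Then

$$\mathbb E\nu_J=\frac1N\sum_j\frac{2j-1}{N\ell_j}=\mathbb E\Big[\frac{K'}{\ell_J}-1\Big].\tag{14}$$

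Let $g(t)=\varepsilon\nu_tA_t$ for $t\le N$. In a final slot, the gain is independently $G$ with probability $\varepsilon$, and zero otherwise. An offline policy can use the final slot if its gain is positive, and slot $J$ otherwise. Hence, as $\varepsilon\to0$,

$$\mathrm{OFF}(1)/\varepsilon\ge\log G+\mathbb E\nu_J-o(1).$$

The expected throughput of a causal policy with energy $K$, divided by $\varepsilon$, is at most

$$\log G+\mathbb E\Big[\sum_{t\le N}\nu_tA_tp(t)+\log\Big(K'-\sum_{t\le N}A_tp(t)\Big)\Big].$$

Apply $\log w\le w/\ell_J-1+\log\ell_J$. Causality gives $\mathbb E[A_tp(t)/\ell_J]=\nu_t\,\mathbb E[A_tp(t)]$, so all terms containing $p(t)$ cancel. By (14),

$$\mathrm{ON}(K)/\varepsilon\le\log G+\mathbb E\nu_J+\mathbb E\log\ell_J.$$

The last term is negative and does not depend on $\varepsilon$. Taking $\varepsilon$ small completes the proof. ∎

## Appendix C: Proof of Theorem 3

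### Part (a)

Let $\mathcal G_s$ be the $\sigma$-field of events that are invariant under permutations of the first $s$ states. These fields decrease with $s$. The share $\hat{\mathbf y}(s)$ and the state $S(s)$ are $\mathcal G_{s-1}$-measurable. By exchangeability and the symmetry of the selected optimum,

$$\mathbb E[\hat y_i(s)\mid\mathcal G_s]\le1/s.\tag{15}$$

We have $\mathbf p(t)=\mathbf Z(t)\hat{\mathbf y}(t)\mathbf B$, where

$$Z_i(t)=K_T\frac tT\prod_{s<t}\Big(1-\frac sT\hat y_i(s)\Big).$$

For $y\in[0,1]$ and $0\le a<1$, concavity gives $\log(1-ay)\ge y\log(1-a)$. Together with (15), this yields

$$\mathbb E[\log Z_i(t)\mid\mathcal G_{t-1}]\ge\log\kappa(t).$$

Apply (2) conditionally on $\mathcal G_{t-1}$, and use monotonicity:

$$\mathbb E\,r_t(\mathbf p(t))\ge\mathbb E\,r_t\big(\kappa(t)\hat{\mathbf y}(t)\mathbf B\big)=\frac{\mathbb EW_t(\kappa(t)\mathbf B)}t\ge\frac{\mathbb EW_T(\kappa(t)\mathbf B)}T.\tag{16}$$

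The equality holds by symmetry. The last inequality follows by restricting the $T$-slot optimum to the first $t$ slots, each of which has the same expected rate.

By (3) and (R2), $W_T(e^s\mathbf B)$ is a maximum of convex functions of $s$, so it is convex. Also, by (6),

$$\frac1T\sum_t\log\kappa(t)=\log K_T+\sum_{t<T}\frac1t\Big[\frac tT\log\frac tT+\Big(1-\frac tT\Big)\log\Big(1-\frac tT\Big)\Big]=0.\tag{17}$$

Summing (16) over $t$ and applying Jensen's inequality proves (a).

### Part (b)

**Reduction to ranks.** Let $\phi$ be a regular function of one variable. Consider a uniformly random ordering of $T$ distinct numbers, and let $A_t$ indicate that the $t$-th is the largest so far. Then $A_t$ is Bernoulli$(1/t)$ and independent of the relative order of the first $t-1$ numbers. Define

$$\Psi=\sup\sum_t\frac tT\,\mathbb E\big[A_t\,\phi(\tilde p(t))\big].$$

The supremum is over $\tilde p(t)\ge0$ that depend only on the relative order of the first $t$ numbers and satisfy $\sum_t\tilde p(t)\le K$. Given that relative order, the overall maximum is at $t$ with probability $A_tt/T$. So the sum is the mean of $\phi(\tilde p(J))$, where $J$ is the position of the maximum.

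We claim that if $\Psi<\phi(1)$, then every statistics-free policy with energy $K$ fails for some iid law on states with rates $d\,\phi(p)$.

Fix a large integer $N$, and let $d$ range over $\{N^2,N^4,\dots,N^{2R}\}$. By concavity, averaging a policy over its own randomness does not reduce its throughput. We may therefore take it to be deterministic.

For each $t\le T$, colour each set of $t$ states by the list of powers $p(t)$ used on its $t!$ orderings, rounded down to multiples of $1/N$. The finite Ramsey theorem says that, for a fixed number of colours, any colouring of the $t$-subsets of a large enough set is constant on the $t$-subsets of some set of prescribed size. Apply it for $t=1,\dots,T$ in turn.

For $R$ large enough, depending only on $N$, $T$ and $K$, we obtain a set of $N$ states with the following property. On sequences of distinct states from this set, the rounded power $\tilde p(t)$ depends only on the relative order of the first $t$ states.

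Let the states be iid uniform on this set, and let $d$ be its largest element. There are three contributions to consider.

- Slots in other states contribute at most $T\phi(K)d/N^2$.
- With probability $O(N^{-2})$, the state $d$ occurs and some two states coincide.
- With probability $T/N+O(N^{-2})$, the state $d$ occurs and all states differ. Their relative order is then uniform.

Since $\phi$ is subadditive, the online throughput is at most

$$\frac{Td}N\big(\Psi+\phi(1/N)+O(1/N)\big).$$

The offline throughput is at least $\frac{Td}N\big(\phi(1)-O(1/N)\big)$. The implied constants do not depend on the policy, so the claim follows for large $N$.

**The Gaussian channel.** Take $\phi(p)=\log(1+Gp)$. The rate $d\,\phi(p)$ is that of $d$ subcarriers with gain $Gd$, all other gains being zero. Apply Lemma 4 with

$$z(t)=\tilde p(t)+\frac1G,\qquad w(t)=K+\frac TG-\sum_{s<t}z(s),\qquad d_t=\frac tT.$$

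Here $\beta_t=t/T$, and the calculation in (17) gives

$$\Psi\le\log\frac{GK+T}{K_T}.$$

For $K<K_T$ and large $G$, this is less than $\phi(1)$.

### Part (c)

The function $h(u)/u$ is strictly decreasing and integrable on $(0,1]$, and $\log K_T$ is its right Riemann sum. Its integral is

$$\int_0^1\Big[-\log u+\log(1-u)-\frac{\log(1-u)}u\Big]du=\frac{\pi^2}6.\qquad∎$$

## Appendix D: Proof of Theorem 4

For $a>0$ and $b\ge0$, Hölder's inequality gives

$$\max_{0\le\alpha\le1}\big[a\alpha^{1/m}+b(1-\alpha)^{1/m}\big]=(a^\mu+b^\mu)^{1/\mu},\tag{18}$$

with the maximum at $\alpha=a^\mu/(a^\mu+b^\mu)$. It also shows that the ratio of gains in Theorem 4 is the share $\hat y(t)$, whatever the budget.

**Achievability.** Start with energy $KB$. By concavity and (15),

$$\mathbb E\big[(1-\alpha(s)\hat y(s))^{1/m}\mid\mathcal G_s\big]\ge\rho_s:=1-\frac1s+\frac{(1-\alpha(s))^{1/m}}s.$$

Condition successively on $\mathcal G_1,\dots,\mathcal G_{t-1}$. At step $s$, the state $S(t)$ and all shares with index greater than $s$ are measurable. As in (16), we obtain

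$$\mathbb E\,r_t(p(t))\ge(K\alpha(t))^{1/m}\Big(\prod_{s<t}\rho_s\Big)\frac{\mathrm{OFF}(B)}T.$$

By (7) and (18), $Q(t-1)=\alpha(t)^{1/m}/T+\rho_tQ(t)$. Summing over $t$ therefore gives an expected throughput of at least $K^{1/m}Q(0)\,\mathrm{OFF}(B)$.

**Converse.** Use the reduction of Appendix C with $\phi(p)=p^{1/m}$ and gains $\lambda d^m$. By (18) and backward induction, energy $x$ held before slot $t$ contributes at most $x^{1/m}Q(t-1)$ to $\Psi$. Thus $\Psi\le K^{1/m}Q(0)<\phi(1)$ whenever $K<K_{m,T}$.

**The limit.** Let $\varphi(w)=(1+w^\mu)^{1/\mu}-w$. This function is decreasing and 1-Lipschitz, with values in $(0,1]$. Recursion (7) reads

$$Q(t-1)=Q(t)+\frac1T\,\varphi\Big(\frac{Q(t)}{t/T}\Big).$$

It is Euler's scheme, run downward from $u=1$, for $-F'(u)=\varphi(F(u)/u)$ with $F(1)=0$. The solution is $F(u)=uw(u)$, where

$$\int_0^{w(u)}(1+s^\mu)^{-1/\mu}ds=-\log u.$$

The scheme converges on every interval $[\delta,1]$, where the equation is Lipschitz. On $[0,\delta]$, the scheme and the solution each change by at most $\delta+1/T$. Hence $Q(0)\to F(0+)$.

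Next, $\varphi(w(u))$ increases with $u$, so

$$F\Big(\frac{t-1}T\Big)\le F\Big(\frac tT\Big)+\frac1T\,\varphi\Big(\frac{F(t/T)}{t/T}\Big).$$

The Euler step is nondecreasing in $Q(t)$. Backward induction then gives $Q(0)\ge F(0+)$ for every $T$.

Finally, $\log w-\int_0^ws^{\mu-1}(1+s^\mu)^{-1}ds\to0$ as $w\to\infty$. Substituting $z=s^\mu/(1+s^\mu)$ in the two integrals gives

$$-m\log F(0+)=(m-1)\int_0^1\frac{z^{-1/m}-1}{1-z}\,dz=\sum_{k\ge1}\frac{m-1}{k(mk-1)}.\qquad∎$$

## Appendix E: Proof of Theorem 5

Normalize $\eta P/\lambda=1$, and put

$$U_k=\Big(\sum_{t\le k}g(t)\Big)^{1/m},\qquad V_k=\Big(\sum_{t=k}^Lg(t)^{1/(m-1)}\Big)^{(m-1)/m}.$$

By Hölder's inequality, the offline throughput after $k$ harvesting slots is $U_kV_{k+1}$. Since $U$ increases and $V$ decreases to $V_{L+1}=0$,

$$\max_kU_kV_{k+1}\le\sum_{t=2}^LU_{t-1}(V_t-V_{t+1}).$$

Let $a_i=\mathbb E(U_i-U_{i-1})$ and $b_j=\mathbb E(V_{L-j+1}-V_{L-j+2})$. These are mean increments of increasing concave functions of iid nonnegative sums, so both sequences are nonnegative and nonincreasing. By independence,

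$$\mathbb E\max_kU_kV_{k+1}\le\sum_{i,j\ge1,\ i+j\le L}a_ib_j.$$

Now fix $k=\lfloor L/2\rfloor$ and $l=L-k$. The rectangle $i\le k$, $j\le l$ contributes exactly $\mathbb E[U_kV_{k+1}]$. Map the remaining pairs into this rectangle by

$$(i,j)\mapsto(i+j-k-1,\ j)\quad\text{if }i>k,\qquad(i,j)\mapsto(i,\ i+j-l)\quad\text{if }j>l.$$

Both maps are injective, and neither increases a coordinate. Images $(i',j')$ of the first satisfy $i'\ge j'$, and images of the second satisfy $i'<j'$. The remaining pairs therefore contribute at most $\mathbb E[U_kV_{k+1}]$ in total.

So harvesting for $k$ slots retains at least half of the expected offline throughput. Condition on the harvested energy and apply Theorem 1 or Theorem 4 to the last $l$ slots. The throughput scales as the $1/m$-th power of the energy, which gives both claims. ∎
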